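# Simulating Connectionist Models with Short Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the simulation theorem of Hong and Tan. A synchronous connectionist machine of $n$ neurons with arbitrary real weights has a simulation by a non-uniform aggregate that uses $O(n^3\log n)$ Boolean gates and $O(\log n)$ time per step. The usual proofs first obtain integer weights of $O(n\log n)$ bits from polyhedra and determinants, and then add these long integers with fast parallel adders. Our proof needs neither step. A pigeonhole argument shows that the input sum of a neuron occupies only $O(n)$ scales. At each scale we round the real weights and add $O(\log n)$-bit numbers by the school method.

## 1 Introduction

In 1988, Hong and Tan [1] asked whether a network of formal neurons, whose real weights may carry infinitely many digits, is more powerful than a conventional non-uniform machine. Their main theorem says that it is not: $O(n^3\log n)$ Boolean gates can follow a synchronous network of $n$ neurons with a slow down factor of $O(\log n)$. This extends Hong's similarity principle [2] to connectionist models.

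Their proof has two parts. The first replaces the real weights by integers of $O(n\log n)$ bits, using a gap theorem on balls inscribed between hyperplanes [3]. A shorter way to such integers is the classical argument of Muroga, Toda and Takasu [4]. It takes a vertex of a polyhedron of admissible weights, applies Cramer's rule and bounds the determinants. The second part adds the integers in logarithmic depth, which is done with carry-save addition and a parallel computation of the last carries. Long integers are unavoidable on this route, since Håstad [5] showed that some neurons need integer weights of $\Omega(n\log n)$ bits.

Must a simulation go through equivalent integer weights at all? We show that it need not. Our circuit examines the input sum at a few magnifications, from coarse to fine, and reports the first sign that it sees clearly. One counting argument bounds the number of magnifications, with no geometry or linear algebra. All numbers in the circuit have $O(\log n)$ bits, so carries may be propagated one position at a time. The simulation is proved from the definitions and uses no cited result.

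The ingredients have predecessors. Our Scale Theorem is a variant, with ratio $n$ in place of $2$, of a lemma of Goemans reported by Radzik [6] (see also [7, Lemma 3.5]). That lemma bounds by $O(n\log n)$ the length of a sequence of positive signed subset sums of $n$ numbers, each at most half the preceding one. We prove our variant by the counting familiar from Erdős's problem on distinct subset sums; compare [8]. Testing truncated weights scale by scale with modular arithmetic is an idea from the majority circuits of Goldmann, Håstad and Razborov [9] and Goldmann and Karpinski [10], which start from the integer weight bound. Frank and Tardos [11] also read a sign from the first decisive member of a list of integer vectors, whose entries may be exponentially large. Our contribution is to count the scales of the real weights directly and to build the circuit on those scales alone.

We use the following terminology. An *aggregate* is a finite network of Boolean gates of fan-in at most two, with feedback allowed and with given initial values. In each time unit, all gates update simultaneously from the previous values of their inputs. It is *non-uniform* in that its wiring may depend arbitrarily on the machine being simulated. The *space* of a network is its number of gates or neurons. Two models are *similar* when each simulates the other with polynomial overhead in both space and parallel time. As in [1], in statements about similarity the parallel time is taken to be at least logarithmic in the space.

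## 2 Connectionist Models

A connectionist machine has $n$ neurons, real weights $w_{ij}$ and real thresholds $T_j$. The states $v(j,t)\in\{0,1\}$ evolve by the rule

$$v(j,t+1)=1\quad\Longleftrightarrow\quad\sum_{i=1}^n w_{ij}\,v(i,t)>T_j. \tag{1}$$

A threshold $T_j$ can be treated as a weight $-T_j$ on one extra input fixed at 1. So it is enough to understand a neuron that receives $x\in\{0,1\}^n$ and decides whether $w\cdot x>0$, for a fixed $w\in\mathbb R^n$. By adding inputs of weight zero, we may assume $n\ge3$.

The machine easily simulates an aggregate. Each gate is an OR of at most four ANDs of literals, and each such AND or OR is a single neuron. Thus five neurons per gate and two steps per time unit suffice. The other direction is the main theorem.

**Theorem 1** (Hong and Tan) *Every connectionist machine (1) of $n$ neurons, with arbitrary real weights and thresholds, can be simulated by a non-uniform aggregate of $O(n^3\log n)$ gates with slow down $O(\log n)$. Consequently the connectionist model is similar to the non-uniform aggregate model, and to every model similar to that one.*

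Hong's similarity principle [2] states that the conventional computation models, aggregates among them, are similar to one another. So the last clause covers the non-uniform models meant in [1].

The proof rests on the *scales* of a weight vector $w$. Let $V$ be the finite set of nonzero values of $|w\cdot x|$ for $x\in\{0,1\}^n$. Let $y_1$ be the largest element of $V$, and let $y_{k+1}$ be the largest element of $V$ not exceeding $y_k/n$, as long as there is one. This gives the scales $y_1>\dots>y_m$, with $m=0$ if $V$ is empty. By construction,

$$\text{every element of } V \text{ lies in some interval } (y_k/n,\ y_k]. \tag{2}$$

**Theorem 2** (Scale Theorem) *For $n\ge3$, every $w\in\mathbb R^n$ has fewer than $4n$ scales.*

The reason is that $4n$ scales would have more distinct small integer combinations than the $n$ weights can supply. The appendix gives this short count in full.

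We now prove Theorem 1.

*Testing one scale.* Write $s=w\cdot x$. For each $k$, magnify the weights by $n^2/y_k$ and round them down and up:

$$L_k=\sum_{i=1}^n\left\lfloor \frac{n^2w_i}{y_k}\right\rfloor x_i,\qquad U_k=\sum_{i=1}^n\left\lceil \frac{n^2w_i}{y_k}\right\rceil x_i .$$

Each rounding error is less than 1, so

$$\frac{n^2s}{y_k}-n\ \le\ L_k\ \le\ \frac{n^2s}{y_k}\ \le\ U_k\ \le\ \frac{n^2s}{y_k}+n. \tag{3}$$

The rounded weights may be huge, but we compute only modulo $2^\ell$, where $\ell=\lceil\log_2 (4n^2)\rceil$. Let $P_k$ and $N_k$ be the top bits of the $\ell$-bit residues of $-L_k$ and $U_k$, respectively.

If $|s|\le y_k$, then (3) gives $|L_k|,|U_k|\le n^2+n<2^{\ell-1}$. In that range the top bit is 1 exactly for negative integers. So $P_k=1$ then means $L_k>0$, and $N_k=1$ means $U_k<0$. Now (3) gives two facts.

(a) If $|s|\le y_k$, the test makes no false report: $P_k=1$ implies $s>0$, and $N_k=1$ implies $s<0$.

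(b) If $y_k/n<|s|\le y_k$, the test does report: $P_k=1$ or $N_k=1$, because $|n^2s/y_k|>n$.

*Taking the first report.* We claim that the output of the neuron is

$$F=\bigvee_{k=1}^m\bigl(P_k\wedge\neg N_1\wedge\dots\wedge\neg N_{k-1}\bigr). \tag{4}$$

If $s=0$, every $P_k$ is 0 by (a), so $F=0$. Otherwise (2) gives a $k$ to which (b) applies, and (a) applies to all of $1,\dots,k$. If $s>0$, then $P_k=1$ and $N_1=\dots=N_k=0$, so $F=1$. If $s<0$, then $P_1=\dots=P_k=0$, while $N_k=1$ cancels all later terms, so $F=0$. This proves the claim.

*Counting gates.* By Theorem 2, we need fewer than $8n$ sums modulo $2^\ell$. Each has $n$ summands. A summand is a constant times $x_i$, so each of its $\ell$ bits is either $0$ or $x_i$.

Add the summands in a balanced binary tree of school adders. Each school adder is a chain of $\ell$ one-bit full adders with the last carry dropped, so the tree has $O(n\ell)$ gates. Every wire between full adders leads either one level toward the root in the same bit position, or one bit position higher on the same level. Hence the depth is $O(\log n+\ell)=O(\log n)$.

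Formula (4), written out with balanced trees, adds $O(n^2)$ gates and depth $O(\log n)$. One neuron therefore costs $O(n^2\log n)$ gates. The next states $F_1,\dots,F_n$ of all neurons are computed by a circuit of $O(n^3\log n)$ gates and depth $O(\log n)$.

*Closing the loop.* It remains to run this circuit repeatedly, which is routine. Keep the state of neuron $j$ in a gate $r_j$, initially $v(j,0)$, and feed these gates to the circuit. Let $D=O(\log n)$ bound the depth of every $G_j=F_j\oplus r_j$. A ring of $D+2$ gates passing around a single 1 supplies a signal $c$, which is 1 exactly at the times $\tau\equiv D\pmod{D+2}$. Add gates $e_j$, initially 0, and set

$$e_j(\tau+1)=c(\tau)\wedge G_j(\tau),\qquad r_j(\tau+1)=r_j(\tau)\oplus e_j(\tau).$$

The gates $r_j$ stay fixed during the times $0,\dots,D+1$. So $G_j$ is correct at time $D$, and $r_j$ takes the value $F_j$ at time $D+2$. The same happens in every period, and therefore $r_j((D+2)t)=v(j,t)$ for all $t$.

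This is the required aggregate. Its space is polynomial in $n$, and it turns parallel time $T=\Omega(\log n)$ into $O(T\log n)=O(T^2)$. With the converse simulation given before the theorem, this shows that the two models are similar. Similarity is transitive, so Theorem 1 is proved. ∎

## 3 Conclusion

A neuron with $n$ real weights has only $O(n)$ scales, and at each scale $O(\log n)$ bits of each rounded weight are enough. These two facts give the simulation theorem of Hong and Tan with its original size and time bounds. No margin is assumed, and sums exactly equal to the threshold are handled correctly.

The argument bypasses the gap theorem and the integer weight bound, and does not reprove them. The asynchronous and superconnectionist models of [1] are the subject of separate theorems, which we have not treated.

## 4 Appendix

### The Proof of the Scale Theorem

Suppose that $m\ge4n$, and consider the $n^{4n}$ sums

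$$c_1y_1+\dots+c_{4n}y_{4n},\qquad c_k\in\{0,1,\dots,n-1\}.$$

They are distinct, just as numerals in base $n$ are. Indeed, if two digit strings first differ at position $k$, that position contributes at least $y_k$ in absolute value to their difference. The finitely many later positions contribute strictly less than $(n-1)(y_k/n+y_k/n^2+\cdots)=y_k$.

On the other hand, each $y_k$ is a combination of $w_1,\dots,w_n$ with coefficients in $\{-1,0,1\}$. So each of the sums equals $z_1w_1+\dots+z_nw_n$ for some integers with $|z_i|<4n^2$, and there are at most $(8n^2)^n$ such values. Hence $n^{4n}\le(8n^2)^n$, that is, $n^2\le8$. This contradicts $n\ge3$. ∎
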